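\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\title{The Last Iterate of Subgradient Three Operator Splitting\\ Needs Increasing Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three Operator Splitting (TOS) with subgradients or stochastic gradients has an $\mathcal{O}(1/\sqrt T)$ error after averaging. We determine the worst-case error of its last iterate, which behaves very differently from that of the subgradient method. \emph{(i)}~No nonincreasing step-size rule, adaptive or not, has a dimension-free rate: for every horizon $T$, the error can exceed a fixed constant. \emph{(ii)}~An explicit \emph{increasing} schedule attains $\mathcal{O}(T^{-1/6}\sqrt{\log T})$, and every schedule fixed in advance has error $\Omega(T^{-1/6})$. Hence the optimal exponent is $1/6$. \emph{(iii)}~With the usual constant step-size, the worst-case error in dimension $n$ is $T^{-\Theta(1/n)}$. The upper bound in (ii) compares the method with delayed copies of itself and chooses the step-sizes to be almost harmonic for a discrete fractional Laplacian.
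\end{abstract}

\section{Introduction}
This paper concerns the convex composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\quad \phi(x):=f(x)+g(x)+h(x),
\end{equation}
in which $g$ and $h$ are accessed through their prox-operators and $f$ through possibly noisy subgradients. The main example is the minimization of a loss over the intersection of two convex sets. Starting from $y_0$, Three Operator Splitting (TOS, \citealp{davis2017}) computes, for $t=0,\dots,T$,
\begin{equation}\label{eq:tos}
z_t=\prox_{\gamma_t g}(y_t),\qquad x_t=\prox_{\gamma_t h}(2z_t-y_t-\gamma_tu_t),\qquad y_{t+1}=y_t-z_t+x_t .
\end{equation}
\citet{yurtsever2021} showed that $u_t$ may be a subgradient or a stochastic gradient of $f$ at $z_t$. They obtained $\mathcal{O}(1/\sqrt T)$ bounds for a constant step-size, and introduced an AdaGrad-type rule, \textsc{AdapTos}.

All of these rates concern averaged iterates. The last iterate, however, is the one that carries the structure enforced by a prox-operator, such as sparsity or low rank, and the same authors report that it is often the better point in practice. For the subgradient method, dropping the average costs only a logarithm \citep{shamir2013,harvey2019}, and suitably decaying step-sizes remove even that \citep{jain2019,zamani2023}. One might expect the same for TOS, which contains the subgradient method as a special case. We show that a second constraint changes both the attainable rate and the direction in which the step-size must move.

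\textbf{Contributions.} Section~\ref{sec:nonincreasing} shows that every nonincreasing rule leaves a constant error at the last iterate in the worst case. This covers constant and $1/\sqrt t$ step-sizes, linear and cosine decay, and \textsc{AdapTos}. Section~\ref{sec:increasing} contains the main result: multiplying the usual constant step-size by roughly $(1-\frac{t}{T+1})^{-1/3}$ restores convergence at the rate $T^{-1/6}\sqrt{\log T}$, and no schedule improves on $T^{-1/6}$. Section~\ref{sec:dimension} shows that the constant step-size suffers a curse of dimensionality. Complete proofs are in the appendices.

\textbf{Notation.} We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. For a random vector $X$, $\norm{X}_{L^2}=(\E\norm X^2)^{1/2}$. Let $\phi_\star$ be the optimal value and set
\[
N=T+1,\qquad d_t=x_t-z_t=y_{t+1}-y_t,\qquad \Phi_t=f(z_t)+g(z_t)+h(x_t),\qquad e_t=\E\Phi_t-\phi_\star .
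\]
If $g$ and $h$ are the indicators of sets $\cG$ and $\cH$, then $e_t=\E f(z_t)-\phi_\star$, $z_t\in\cG$, and $\mathrm{dist}(z_t,\cH)\le\norm{d_t}$.

\section{Background and related work}
\textit{Smooth setting.} With exact gradients and a fixed step-size, TOS has a nonergodic rate $o(1/\sqrt T)$ \citep{davis2017}; see \citet{nguyen2025} for recent worst-case analyses. For Douglas--Rachford splitting, \citet{davis2016} show that this exponent is sharp using products of planar rotations, a device we reuse in Section~\ref{sec:dimension}. These objective bounds are proportional to $1/\gamma$. They say nothing at the step-size $\gamma\asymp1/\sqrt T$, and their proofs use a monotonicity of $\norm{d_t}$ that subgradients destroy.

\textit{Subgradient methods.} In addition to the works cited above, \citet{condat2026} give exact last-iterate bounds for proximal stochastic gradient descent, and \citet{beretta2026} show that a suitable step-size gives the subgradient method the rate $1/\sqrt T$ in each fixed dimension. These results involve a single prox-operator. The standard argument \citep{shamir2013} uses an earlier iterate in place of the solution. It breaks down for TOS, whose earlier iterates are infeasible.

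\textit{Stochastic splitting.} Without strong convexity, the available objective bounds use averaging \citep{yurtsever2021,salim2020} or modify the method with momentum and variance reduction \citep{fang2017}. \citet{bravo2024} and \citet{cortild2026} bound the last fixed-point residual of stochastic Krasnosel'ski\u{\i}--Mann iterations, and the latter apply this to smooth TOS. The exponent $1/6$ appears there too, but for nonexpansive maps with vanishing relaxation, which is a different method and a different error measure. We know of no earlier last-iterate objective rate for \eqref{eq:tos} with nonsmooth $f$ and two constraints.

\textbf{Assumptions.} Unless stated otherwise, the step-sizes are positive and deterministic, and:
\begin{itemize}
\item[(A1)] $f:\R^n\to\R$ is convex and $G$-Lipschitz. The functions $g,h$ are proper, closed, convex, and $G$-Lipschitz \emph{on their domains}. Thus each may be a constraint plus a Lipschitz penalty.
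\item[(A2)] There are $x_\star$ and $u_\star\in\partial f(x_\star)$, $v_\star\in\partial g(x_\star)$, $w_\star\in\partial h(x_\star)$ with $u_\star+v_\star+w_\star=0$ and $\norm{y_0-x_\star}\le D$.
\item[(A3)] $\E[u_t\mid\mathcal F_t]\in\partial f(z_t)$ and $\E[\norm{u_t}^2\mid\mathcal F_t]\le G^2$, where $\mathcal F_t$ is generated by $u_0,\dots,u_{t-1}$.
\end{itemize}
By \emph{exact subgradients} we mean any deterministic choice $u_t\in\partial f(z_t)$. Let $\cP$ be the class of instances, in all dimensions, that satisfy (A1)--(A3) and $\norm{v_\star}\le G$.

Our lower bounds use \emph{subspace instances}: $g$ and $h$ are indicators of linear subspaces, $f\ge f(0)=0$, and $\norm{y_0}\le D$. For these, (A2) holds with $x_\star=u_\star=v_\star=w_\star=0$, so large multipliers play no role.

\section{TOS with Nonincreasing Step-Sizes}\label{sec:nonincreasing}
On a subspace instance, a \emph{nonincreasing rule} is any deterministic way of choosing $\gamma_t>0$ with $\gamma_t\le\gamma_{t-1}$ from $T,G,D$, the two subspaces, and the history $(y_s,f(z_s),u_s)_{s\le t}$.

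\begin{theorem}\label{thm:fail}
Let $T\ge2500$.

\emph{(i).} For every nonincreasing rule there is a subspace instance, with a polyhedral $G$-Lipschitz $f$ and exact subgradients, on which
\[
f(z_T)-\phi_\star\ \ge\ GD/200 .
\]

\emph{(ii).} For every nonincreasing sequence $(\gamma_t)$ and all $L,\sigma>0$ there is a subspace instance, with an $L$-smooth convex quadratic $f$ and unbiased gradients satisfying $\norm{u_t-\nabla f(z_t)}\le\sigma$, on which
\[
\E f(z_T)-\phi_\star\ \ge\ \min\{LD^2/18,\ \sigma D/600\}.
\]
\end{theorem}

\begin{remark}
On a Lipschitz subspace instance the initial error is at most $GD$. So in the worst case, $T$ iterations gain only a constant factor. As usual, the instance depends on $T$ and on the rule. The direction of the noise in (ii) depends on $t$.
\end{remark}

\begin{proof}[Proof sketch]
Let $\cG$ and $\cH$ impose equality along the even and the odd edges of a path. Then TOS transports a bump of width $\sqrt T$ along the path for $T$ steps with little loss. We make $f$ penalize the place where the bump arrives at time $T$. The method sees the penalty only in the last $\mathcal{O}(\sqrt T)$ steps, and small steps cannot remove the bump in that time. If the final steps are large, then so were all earlier ones, and these can be made to launch further bumps that arrive together.
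\end{proof}

\section{TOS with Increasing Step-Sizes}\label{sec:increasing}
The construction suggests taking small steps early and large steps late. For a parameter $\eta>0$, let
\begin{equation}\label{eq:schedule}
\gamma_t=\frac{\eta}{N^{1/6}}\,b_{T-t},\qquad\text{where}\qquad b_r=\prod_{i=1}^r\Big(1-\frac1{3i}\Big)\asymp(r+1)^{-1/3}.
\end{equation}
In other words, $\gamma_t\asymp\frac{\eta}{\sqrt N}(1-\frac tN)^{-1/3}$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), run TOS with the step-sizes \eqref{eq:schedule}, and let $\bar D=D+\gamma_T\norm{v_\star}$. Then
\begin{gather*}
\E[f(z_T)+g(z_T)+h(x_T)]-\phi_\star\ \lesssim\ \frac1{N^{1/6}}\Big(\frac{\bar D^2}{\eta}+\eta G^2\log(eN)\Big)\\
\text{and}\qquad \E\norm{x_T-z_T}\ \lesssim\ \frac{\eta G}{N^{1/6}}+\frac{\bar D}{N^{1/4}} .
\end{gather*}
\end{theorem}

\begin{remark}
The number $\bar D$ bounds the distance from $y_0$ to the fixed point $x_\star+\gamma_Tv_\star$, which also enters the ergodic bounds of \citet{yurtsever2021}. It tends to $D$ as $T$ grows. Since $\sum_t\gamma_t^2\asymp\eta^2$ and $\sum_t\gamma_t\asymp\eta\sqrt N$, Lemma~\ref{lem:global} and Jensen's inequality show that the $\gamma_t$-weighted averages of the same run keep the $\mathcal{O}(1/\sqrt T)$ objective bound.
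\end{remark}

\begin{proof}[Proof sketch]
Comparing TOS with a copy of itself delayed by $k$ steps bounds
\begin{equation}\label{eq:J}
J_k:=\sum_{t=k}^T(\gamma_t-\gamma_{t-k})(e_t-e_{t-k}).
\end{equation}
When the step-sizes increase, this controls later errors by earlier ones. We show that, in effect, only the noise of the last $k^2$ steps contributes to $J_k$. We then add these bounds with weights $p_k\asymp k^{-5/3}$. The coefficient of $e_t$ in the sum is a fractional Laplacian of the schedule. For \eqref{eq:schedule} it is concentrated near $t=T$, which isolates $e_T$.
\end{proof}

The exponent cannot be improved, whether or not the schedule is monotone.

\begin{theorem}\label{thm:lower}
For every $T\ge1$ and every sequence $\gamma_0,\dots,\gamma_T>0$ there is a subspace instance, with a polyhedral $G$-Lipschitz $f$ and exact subgradients, on which $f(z_T)-\phi_\star\gtrsim GD\,T^{-1/6}$.
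\end{theorem}

\begin{corollary}
For $T\ge2$,
\[
\frac{GD}{T^{1/6}}\ \lesssim\ \inf_{\gamma_0,\dots,\gamma_T>0}\ \sup_{\cP}\ |e_T|\ \lesssim\ \frac{GD\sqrt{\log T}}{T^{1/6}} .
\]
For $T\ge2500$, the infimum over nonincreasing sequences is at least $GD/200$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:fail}. For the upper bound take $\eta=D/(G\sqrt{\log(eN)})$ in Theorem~\ref{thm:upper}, so that $\bar D\le2D$. By \eqref{eq:below} we also have $e_T\ge-2G\,\E\norm{d_T}$.
\end{proof}

\section{TOS in Fixed Dimension}\label{sec:dimension}
The instances above have dimension polynomial in $T$. For the standard constant step-size, logarithmic dimension already suffices, while each fixed dimension admits a slow rate.

\begin{theorem}\label{thm:dimension}
Let $\gamma_t=D/(G\sqrt N)$, and let $\mathcal E_n(T)$ be the supremum of $|e_T|$ over instances of $\cP$ in $\R^n$ with exact subgradients. For all $n\ge4$ and $T\ge1$,
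\[
GD\,T^{-2/\lfloor n/2\rfloor}\ \lesssim\ \mathcal E_n(T)\ \lesssim\ GD\,T^{-1/(2n+6)},
\]
with constants independent of $n$. The lower bound holds on a subspace instance whose $f$ is also $(G/D)$-smooth.
\end{theorem}

In particular, if $n$ varies with $T$, the worst-case error tends to zero if and only if $n=o(\log T)$.

\section{Conclusions}
Averaging is essential to the $1/\sqrt T$ rate of TOS with subgradients. Without it, nonincreasing step-sizes give no dimension-free rate, and the best schedule has exponent $1/6$.

Several questions remain. (i)~Our upper and lower bounds differ by $\sqrt{\log T}$, and the exponents in Theorem~\ref{thm:dimension} differ by a constant factor. (ii)~The schedule \eqref{eq:schedule} uses the horizon, and Theorem~\ref{thm:lower} does not cover adaptive rules that may increase the step-size. (iii)~The lower bounds concern the iteration \eqref{eq:tos}. They do not apply to variants with relaxation, momentum, or a rescaled dual variable.

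\appendix

\section{Preliminaries}
Call $(\gamma,u,y,z,x)$ a \emph{step} if $\gamma\ge0$, $y-z\in\gamma\partial g(z)$ and $2z-y-\gamma u-x\in\gamma\partial h(x)$. Put $d=x-z$ and $y^+=y+d$. Each iteration of \eqref{eq:tos} is a step. By (A2), so is the \emph{stationary step} $(\gamma,u_\star,x_\star+\gamma v_\star,x_\star,x_\star)$ for every $\gamma\ge0$.

\begin{lemma}[Comparison of two steps]\label{lem:two}
Take two steps, one of them primed. Let $\Delta$ denote an unprimed quantity minus its primed version, and let $\pi=\gamma u-\gamma'u'$. Then
\[
\norm{\Delta y^+}^2+\norm{\Delta d+\pi}^2+2\ip{\pi}{\Delta z}+2(\gamma-\gamma')\,\Delta\big(g(z)+h(x)\big)\ \le\ \norm{\Delta y}^2+\norm\pi^2 .
\]
\end{lemma}

\begin{proof}
With $a=y-z$ we have $a\in\gamma\partial g(z)$ and $-(a+d+\gamma u)\in\gamma\partial h(x)$. Adding the four subgradient inequalities gives
\begin{align*}
(\gamma-\gamma')\Delta\big(g(z)+h(x)\big)&\le\ip{\Delta a}{\Delta z}-\ip{\Delta a+\Delta d+\pi}{\Delta z+\Delta d}\\
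&=-\ip{\Delta y}{\Delta d}-\norm{\Delta d}^2-\ip\pi{\Delta z+\Delta d}.
\end{align*}
Substitute $2\ip{\Delta y}{\Delta d}=\norm{\Delta y^+}^2-\norm{\Delta y}^2-\norm{\Delta d}^2$ and complete the square.
\end{proof}

We record three consequences of the assumptions. For $q\in\{f,g,h\}$, the points $z=\prox_{\gamma q}(y)$ and $z'=\prox_{\gamma'q}(y)$ satisfy $(\gamma-\gamma')(q(z)-q(z'))\le-\norm{z-z'}^2$. By (A1),
\begin{equation}\label{eq:proxlip}
\norm{\prox_{\gamma q}(y)-\prox_{\gamma'q}(y)}\le G|\gamma-\gamma'| .
\end{equation}
Since $|\Phi_t-\Phi_s|\le3G\norm{z_t-z_s}+G\norm{d_t-d_s}$, it follows that
\begin{equation}\label{eq:philip}
|\Phi_t-\Phi_s|\le3G\norm{y_t-y_s}+3G^2|\gamma_t-\gamma_s|+G\norm{d_t-d_s}.
\end{equation}
Finally, by (A2),
\begin{equation}\label{eq:below}
\Phi_t-\phi_\star\ge\ip{u_\star+v_\star}{z_t-x_\star}+\ip{w_\star}{x_t-x_\star}=\ip{w_\star}{d_t}.
\end{equation}

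\section{Boundedness Guarantees}
The first lemma extends the estimates of \citet{yurtsever2021} to nondecreasing step-sizes.

\begin{lemma}\label{lem:global}
Let $(\gamma_t)$ be nondecreasing, $Q=\sum_{t=0}^T\gamma_t^2$, $\bar D=D+\gamma_T\norm{v_\star}$ and $R^2=\bar D^2+G^2Q$. Then $\norm{y_t-x_\star}_{L^2}\le4R$ for $t\le T$, and
\[
\sum_{t=0}^T\E\norm{d_t}^2\lesssim R^2,\qquad \sum_{t=0}^T\gamma_te_t\le\frac{R^2}2,\qquad \sum_{t=0}^T\gamma_t|e_t|\lesssim R^2+\norm{w_\star}R\sqrt Q .
\]
\end{lemma}

\begin{proof}
Let $m_t$ and $m_t^+$ be the $L^2$ distances of $y_t$ and $y_{t+1}$ from $x_\star+\gamma_tv_\star$. Compare iteration $t$ with the stationary step of size $\gamma_t$. Here $\pi_t=\gamma_t(u_t-u_\star)$ satisfies $\E\ip{\pi_t}{z_t-x_\star}\ge0$ and $\E\norm{\pi_t}^2\le4\gamma_t^2G^2$, so
\begin{equation}\label{eq:fejer}
(m_t^+)^2+\E\norm{d_t+\pi_t}^2\le m_t^2+4\gamma_t^2G^2 .
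\end{equation}
For $t<T$ we have $m_{t+1}\le m_t^++\epsilon_t$, where the numbers $\epsilon_t=(\gamma_{t+1}-\gamma_t)\norm{v_\star}$ sum to at most $\bar D$. By induction,
\[
m_t\le\Big(\bar D^2+4G^2\sum_{s<t}\gamma_s^2\Big)^{1/2}+\sum_{s<t}\epsilon_s\le3R,
\]
and likewise $m_t^+\le3R$. This gives the bound on $y_t$, and also $m_{t+1}^2-(m_t^+)^2\le6R\epsilon_t$. Summing \eqref{eq:fejer} now gives $\sum_t\E\norm{d_t}^2\lesssim R^2$.

Comparison with the stationary step of size $0$ gives
$2\gamma_te_t\le\E\norm{y_t-x_\star}^2-\E\norm{y_{t+1}-x_\star}^2+\gamma_t^2G^2$, which telescopes. For the last claim, use $|e_t|\le e_t+2\norm{w_\star}\E\norm{d_t}$, which follows from \eqref{eq:below}, and the Cauchy--Schwarz inequality.
\end{proof}

From here to the end of Appendix~\ref{app:conv} we use the schedule \eqref{eq:schedule}. Put $c=\gamma_T$ and
\[
\cD(\rho)=\sum_{r=0}^{\rho-1}\E\norm{d_{T-r}}^2,\qquad Q(\rho)=\sum_{r=0}^{\rho-1}\gamma_{T-r}^2\asymp c^2\rho^{1/3},\qquad \Psi(\rho)=c^2G^2\rho^{1/3}+\bar D^2\sqrt{\rho/N}.
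\]
Note that $R^2\asymp\Psi(N)$, and $\Psi(\lambda\rho)\le\sqrt\lambda\,\Psi(\rho)$ for $\lambda\ge1$.

The next lemma says that the increments forget old noise. Its proof uses a noise-free auxiliary sequence, as in \citet{cortild2026}, and the Campanato iteration from elliptic regularity \citep{giaquinta1983}.

\begin{lemma}\label{lem:local}
For $1\le\rho\le N$ we have $\cD(\rho)\lesssim\Psi(\rho)$. Moreover, $\nu_r:=|e_{T-r}-e_{T-r-1}|$ satisfies $\sum_{r<\rho}\nu_r\lesssim G\sqrt{\rho\Psi(\rho)}$ for $1\le\rho\le T$.
\end{lemma}

\begin{proof}
\textbf{Part 1: a nonexpansive iteration.} Let $\mathcal T_t$ be the map $y'\mapsto y'^+$ given by \eqref{eq:tos} with step-size $\gamma_t$ and direction $u'=(z'-\prox_{\gamma_tf}(z'))/\gamma_t$. The map $I-\prox_{\gamma_tf}$ is firmly nonexpansive. Hence two such steps satisfy $\ip\pi{\Delta z}\ge\norm\pi^2$, and $\mathcal T_t$ is nonexpansive by Lemma~\ref{lem:two}. Since $x'=\prox_{\gamma_th}(z'-y'+\prox_{\gamma_tf}(z'))$, \eqref{eq:proxlip} also gives $\norm{\mathcal T_{t+1}y'-\mathcal T_ty'}\le5G(\gamma_{t+1}-\gamma_t)$.

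Fix $t_0$, and set $y'_{t_0}=y_{t_0}$ and $y'_{t+1}=\mathcal T_ty'_t$. Then $\norm{d'_{t+1}}\le\norm{d'_t}+5G(\gamma_{t+1}-\gamma_t)$. Moreover $u'_t$ is a subgradient of $f$ at $z'_t-\gamma_tu'_t$, so $\norm{u'_t}\le G$. As $\norm{d'_{t_0}-d_{t_0}}\le\gamma_{t_0}\norm{u_{t_0}-u'_{t_0}}$, we obtain
\begin{equation}\label{eq:ghost1}
\norm{d'_t}_{L^2}\le\norm{d_{t_0}}_{L^2}+5G\gamma_t\qquad(t_0\le t\le T).
\end{equation}
Monotonicity of $\partial f$ gives $\ip{\hat u-u'_t}{z_t-z'_t}\ge-2\gamma_tG^2$ for all $\hat u\in\partial f(z_t)$. The primed sequence is $\mathcal F_{t_0}$-measurable, so Lemma~\ref{lem:two} with $\pi_t=\gamma_t(u_t-u'_t)$ yields
\[
\E\norm{y_{t+1}-y'_{t+1}}^2+\E\norm{d_t-d'_t+\pi_t}^2\le\E\norm{y_t-y'_t}^2+8\gamma_t^2G^2 .
\]
Summing and using $\E\norm{\pi_t}^2\le4\gamma_t^2G^2$, we get
\begin{equation}\label{eq:ghost2}
\sum_{t=t_0}^T\E\norm{d_t-d'_t}^2\le24G^2\sum_{t=t_0}^T\gamma_t^2 .
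\end{equation}

\textbf{Part 2: iteration over scales.} Let $K\ge2$ be an integer with $K\rho\le N$. Some $t_0$ with $\rho\le T-t_0<K\rho$ has $\E\norm{d_{t_0}}^2\le2\cD(K\rho)/(K\rho)$. For this $t_0$, \eqref{eq:ghost1} and \eqref{eq:ghost2} give
\[
\cD(\rho)\le\tfrac8K\,\cD(K\rho)+148\,G^2Q(K\rho).
\]
Take $K=64$, so that $8/K=K^{-1/2}$, and iterate $j$ times, where $K^j\rho\le N<K^{j+1}\rho$. Then
\[
\cD(\rho)\lesssim K^{-j/2}\cD(N)+c^2G^2\rho^{1/3}\sum_{i\ge0}K^{-i/6}\lesssim\sqrt{\rho/N}\,\Psi(N)+c^2G^2\rho^{1/3}\lesssim\Psi(\rho),
\]
where Lemma~\ref{lem:global} bounds $\cD(N)$. Finally, \eqref{eq:philip} and the Cauchy--Schwarz inequality give $\sum_{r<\rho}\nu_r\lesssim G\sqrt{\rho\,\cD(\rho+1)}+cG^2$, and $cG\le\sqrt{\Psi(1)}$.
\end{proof}

\section{Convergence Guarantees}\label{app:conv}
\subsection{Delayed copies}
\begin{lemma}\label{lem:lag}
For $1\le k\le T$, the sum \eqref{eq:J} satisfies $J_k\lesssim\Psi(\min\{k^2,N\})$.
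\end{lemma}

\begin{proof}
Fix $0\le t_0\le T-k$. Let a primed run share $u_0,\dots,u_{t_0-1}$ with the original run, and then continue with the same law, conditionally independently given $\mathcal F_{t_0}$. For $t\ge t_0+k$, compare iteration $t$ of the original run with iteration $t-k$ of the primed run. Given both $\mathcal F_t$ and $\mathcal F'_{t-k}$, the means of $u_t$ and $u'_{t-k}$ are still subgradients at $z_t$ and $z'_{t-k}$. Hence
\[
\E\ip\pi{\Delta z}\ge(\gamma_t-\gamma_{t-k})\,\E[f(z_t)-f(z'_{t-k})],\qquad \E\norm\pi^2\le4\gamma_t^2G^2 .
\]
The two runs have the same expected errors, and $y'_{t_0}=y_{t_0}$. Summing Lemma~\ref{lem:two} therefore gives
\begin{equation}\label{eq:lag}
2\sum_{t=t_0+k}^T(\gamma_t-\gamma_{t-k})(e_t-e_{t-k})\le\E\norm{y_{t_0+k}-y_{t_0}}^2+4G^2\sum_{t=t_0+k}^T\gamma_t^2 .
\end{equation}
If $2k^2>N$, take $t_0=0$. Lemma~\ref{lem:global} gives $J_k\lesssim R^2\lesssim\Psi(\min\{k^2,N\})$.

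Otherwise, split the times $T-2k^2<t\le T-k^2$ into $k$ consecutive blocks of length $k$. On one block $\{t_0,\dots,t_0+k-1\}$ the sum of $\E\norm{d_t}^2$ is at most $\cD(2k^2)/k$. Then $\E\norm{y_{t_0+k}-y_{t_0}}^2\le\cD(2k^2)$, and by Lemma~\ref{lem:local} the right side of \eqref{eq:lag} is $\lesssim\Psi(k^2)$.

The terms of $J_k$ missing from \eqref{eq:lag} have $r=T-t\ge k^2$. For them, $\gamma_t-\gamma_{t-k}\lesssim ckr^{-4/3}$ and $|e_t-e_{t-k}|\le\sum_{i=r}^{r+k-1}\nu_i$, where $i\le2r$. Group the indices $i$ dyadically and apply Lemma~\ref{lem:local}. Up to a constant factor, the missing terms sum to at most
\[
ck^2\sum_{k^2\le i<T}i^{-4/3}\nu_i\lesssim cGk^2\sum_{j\ge0}(2^jk^2)^{-5/6}\,2^{j/4}\sqrt{\Psi(k^2)}\lesssim cGk^{1/3}\sqrt{\Psi(k^2)}\le\Psi(k^2).\qedhere
\]
\end{proof}

\subsection{The schedule is almost harmonic}
Let $\alpha=2/3$ and define $p_k$ by $\sum_{k\ge1}p_kx^k=1-(1-x)^\alpha$. Then $p_k>0$, $\sum_kp_k=1$ and $p_k\asymp k^{-5/3}$. For $0\le r\le T$, set
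\[
\kappa_r=\sum_{s\ge0,\ s\ne r}p_{|s-r|}(b_r-b_s),\qquad \omega_r=\sum_{s>T}p_{s-r}(b_r-b_s).
\]
The next lemma is a discrete form of the fact that $x^{\alpha-1}$ is harmonic for the regional fractional Laplacian on the half-line \citep{bogdan2003}.

\begin{lemma}\label{lem:kernel}
We have $|\kappa_r|\lesssim r^{-2}$ for $r\ge1$, and $\omega_r\asymp N^{-2/3}b_r$ for $0\le r\le T$. In particular, $\omega:=\sum_{r=0}^T\omega_r\asymp1$.
\end{lemma}

\begin{proof}
The sequence $b_r$ and the tails $P_r=\sum_{k>r}p_k$ have generating functions $(1-x)^{-\alpha}$ and $(1-x)^{\alpha-1}$. With $\theta=1/(\Gamma(\alpha)\Gamma(1-\alpha))$, this gives
\[
b_r=\frac{\Gamma(r+\alpha)}{\Gamma(\alpha)\,r!}=\theta\int_0^1x^{r+\alpha-1}(1-x)^{-\alpha}dx,\qquad P_r=\frac{\Gamma(r+1-\alpha)}{\Gamma(1-\alpha)\,r!},
\]
and $\sum_{k=1}^rp_kb_{r-k}=b_r$ for $r\ge1$. By the last identity, the terms $s<r$ of $\kappa_r$ sum to $-b_rP_r=-\theta/r+\mathcal{O}(r^{-2})$. By the integral formula, the terms $s>r$ sum to $\theta\int_0^1x^{r+\alpha-1}dx=\theta/(r+\alpha)$. The leading orders cancel.

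For $s>T$ we have $b_s/b_r\ge\prod_{i=r+1}^s\frac i{i+1}=\frac{r+1}{s+1}$, so $b_r-b_s\le b_r\min\{1,(s-r)/N\}$. Hence $\omega_r\lesssim N^{-2/3}b_r$. Conversely, there is an absolute $C$ such that $b_s\le b_T/2\le b_r/2$ for $s\ge CN$. These terms alone give $\omega_r\gtrsim N^{-2/3}b_r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Collecting the coefficient of each error gives
\[
\sum_{k=1}^Tp_kJ_k=c\sum_{0\le r<s\le T}p_{s-r}(b_r-b_s)(e_{T-r}-e_{T-s})=c\sum_{r=0}^T(\kappa_r-\omega_r)\,e_{T-r}.
\]
The second equality holds for any sequence in place of $(e_t)$. A constant sequence shows that $\sum_{r=0}^T\kappa_r=\omega$. Therefore
\begin{equation}\label{eq:identity}
c\,\omega\,e_T=\sum_{k=1}^Tp_kJ_k+c\sum_{r=0}^T\omega_re_{T-r}+c\sum_{r=1}^T\kappa_r(e_T-e_{T-r}).
\end{equation}
Put $B=N^{-1/3}\Psi(N)=c^2G^2+\bar D^2N^{-1/3}$. We bound the three terms in turn. By Lemma~\ref{lem:lag},
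\[
\sum_kp_kJ_k\lesssim\sum_{k\le\sqrt N}k^{-5/3}\Big(c^2G^2k^{2/3}+\frac{\bar D^2k}{\sqrt N}\Big)+\Psi(N)\sum_{k>\sqrt N}k^{-5/3}\lesssim c^2G^2\log(eN)+B .
\]
Next, $\norm{w_\star}\le G+\bar D/c$ and $\sqrt Q\asymp cN^{1/6}$, so $\norm{w_\star}\sqrt Q\lesssim N^{1/6}R$. Lemmas~\ref{lem:kernel} and~\ref{lem:global} give
\[
c\sum_r\omega_r|e_{T-r}|\lesssim N^{-2/3}\sum_t\gamma_t|e_t|\lesssim N^{-1/2}R^2\lesssim B .
\]
Finally, Lemmas~\ref{lem:kernel} and~\ref{lem:local} give
\[
c\sum_{r\ge1}|\kappa_r|\,|e_T-e_{T-r}|\lesssim cG\sum_{r\ge1}r^{-3/2}\sqrt{\Psi(r)}\le cG\sqrt{\Psi(1)}\sum_{r\ge1}r^{-5/4}\lesssim B .
\]
Since $\omega\asymp1$, \eqref{eq:identity} yields $e_T\lesssim cG^2\log(eN)+\bar D^2N^{-1/3}/c$. With $c=\eta N^{-1/6}$ this is the first claim. The second is $\cD(1)\lesssim\Psi(1)$. \qed

\section{Lower Bounds}
\subsection{Traveling bumps}
Fix an integer $w\ge1$. Index coordinates by the integers modulo $100(T+w)$, which is large enough that no support below wraps around. Let
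\[
\cG=\{y:y_i=y_{-i}\text{ for all }i\},\qquad\cH=\{y:y_i=y_{1-i}\text{ for all }i\}.
\]
Reflection in $\cG$ followed by reflection in $\cH$ is the shift $(Uy)_i=y_{i-1}$. So \eqref{eq:tos} becomes
\begin{equation}\label{eq:wave}
z_t=\proj_\cG(y_t),\qquad y_{t+1}=My_t-\gamma_t\proj_\cH(u_t),\qquad M=\tfrac12(I+U).
\end{equation}
Let $\psi_j$ be the indicator of $[j-w,j+w]$, scaled to unit norm. Then $\psi_0\in\cG$, and
\[
\proj_\cH(\psi_{-m})=\tfrac12(\psi_{-m}+\psi_{m+1}),\qquad\ip{\psi_0}{\psi_j}=\Lambda(j):=\Big(1-\frac{|j|}{2w+1}\Big)_+,\qquad M^i\psi_j=\E\,\psi_{j+X_i},
\]
where $X_i$ is binomial with parameters $(i,1/2)$. If $m\ge2w$, the mirror bump $M^i\psi_{m+1}$ is orthogonal to $\psi_0$ for all $i\le T$.

\begin{lemma}\label{lem:bump}
Let $0\le q\le\min\{w^2,T\}$ and $m=\lceil q/2\rceil$. The number $\ip{\psi_0}{M^i\psi_{-m}}\in[0,1]$ is at least $2/3$ for $i=q$, at most $1/16$ for $i\le q-8w$, and zero for $i<m-2w$.
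\end{lemma}

\begin{proof}
It equals $\E\Lambda(X_i-m)$. The first claim follows from $\E|X_q-m|\le(w+1)/2\le(2w+1)/3$. Next, $\Lambda(X_i-m)>0$ requires $X_i\ge m-2w$, which proves the third claim. For $i\le q-8w$ it requires $X_i\ge i/2+2w$. By Chebyshev's inequality this has probability at most $(w^2/4)/(2w)^2=1/16$.
\end{proof}

As in \citet{harvey2019}, the next construction assigns affine pieces to individual iterations.

\begin{lemma}\label{lem:instance}
Let $\mathcal I=\{t\ge0:22w\le T-t\le w^2\}$. Let $W>0$ be at least the sum of $\gamma_t$ over $0<T-t<8w$, and put
\[
A^2=D^2\,\mathbf 1\{T\le w^2\}+\frac{G^2}4\sum_{t\in\mathcal I}\gamma_t^2 .
\]
There is a subspace instance, with a polyhedral $G$-Lipschitz $f$ and exact subgradients, on which $f(z_T)\ge\min\{GA/4,\ A^2/(16W)\}$.
\end{lemma}

\begin{proof}
Assume $A>0$. Take an orthogonal sum of copies of the above space and subspaces, indexed by $j\in\mathcal I\cup\{-1\}$, and mark the copy by a superscript. Let $m_j=\lceil(T-j-1)/2\rceil$, $A_j=G\gamma_j/2$ for $j\in\mathcal I$, and $A_{-1}=D\,\mathbf 1\{T\le w^2\}$. Define
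\begin{gather*}
y_0=A_{-1}\psi^{(-1)}_{-m_{-1}},\qquad a=\sum_j\frac{A_j}A\psi_0^{(j)},\qquad s=\min\Big\{G,\frac A{4W}\Big\},\\
f(z)=\max\Big\{0,\ \max_{j\in\mathcal I}\,-G\ip{\psi^{(j)}_{-m_j}}z,\ s\big(\ip az-A/6\big)\Big\}.
\end{gather*}
The vector $a$ has unit norm and lies in $\cG$, so $\ip a{z_t}=\ip a{y_t}$.

Let $\hat y_t$ solve \eqref{eq:wave} with $u_t=-G\psi^{(t)}_{-m_t}$ for $t\in\mathcal I$ and $u_t=0$ otherwise. For $j\in\mathcal I$, copy $j$ of $\hat y_t$ is zero for $t\le j$. Afterwards it equals $A_jM^{t-j-1}(\psi_{-m_j}+\psi_{m_j+1})$, where $m_j\ge11w$. Thus $\hat y_t\ge0$ entrywise, and Lemma~\ref{lem:bump} with $q=T-j-1$ gives
\[
\ip a{\hat y_t}\le A/16\quad(t\le T-8w),\qquad\ip a{\hat y_T}\ge2A/3 .
\]
Consider $f$ at $\proj_\cG(\hat y_t)$ for $t\le T-8w$. The last piece is negative, the pieces indexed by $\mathcal I$ are nonpositive, and piece $t$ is zero if $t\in\mathcal I$. So the chosen $u_t$ are subgradients, and we use them up to time $T-8w$.

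At later times take $u_t=sa$ if the last piece is positive, and $u_t=0$ otherwise. For $t\le T$, the difference $y_t-\hat y_t$ is then supported on $[-w,9w]$ in each copy. Piece $j\in\mathcal I$, evaluated at $z_t$, depends only on coordinates $i$ of $y_t$ with $|i|\ge m_j-w\ge10w$. It therefore stays nonpositive, and $u_t\in\partial f(z_t)$. Since $\norm M\le1$, we have $\norm{y_T-\hat y_T}\le sW\le A/4$. Hence $f(z_T)\ge s(\frac23-\frac14-\frac16)A=sA/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}
Take $w=\lceil\sqrt T\rceil\le1.02\sqrt T$, so that $44w\le T$.

\textbf{Part (i).} First run the rule up to time $T-8w$ on the instance of Lemma~\ref{lem:instance} with the last piece of $f$ deleted. That function, $y_0$, and the chosen subgradients do not depend on the step-sizes. This run determines $A$, $a$ and $\bar\gamma=\gamma_{T-8w}$.

Now set $W=8w\bar\gamma$ and restore the last piece. It is inactive up to time $T-8w$, so the rule makes the same choices until then. Its later step-sizes are at most $\bar\gamma$, so the proof of the lemma applies. As $|\mathcal I|\ge T/2$, we have $A^2\ge D^2+G^2\bar\gamma^2T/8\ge GD\bar\gamma\sqrt{T/2}$. Therefore
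\[
f(z_T)\ge\min\Big\{\frac{GD}4,\ \frac{GD\sqrt{T/2}}{128\,w}\Big\}\ge\frac{GD}{200}.
\]

\textbf{Part (ii).} Use one copy of the space. Let $t_1=\lfloor T/4\rfloor$, $\bar\gamma=\gamma_{t_1}$ and $\mu=\min\{L,1/(16w\bar\gamma)\}$. With $m_j=\lceil(T-j-1)/2\rceil$ and independent uniform signs $\xi_t$, set
\[
f(z)=\tfrac\mu2\ip{\psi_0}z^2,\qquad y_0=D\psi_{-m_{-1}},\qquad u_t=\nabla f(z_t)-\sigma\xi_t\psi_{-m_t}\mathbf 1\{t<t_1\}.
\]
The recursion \eqref{eq:wave} is linear, $\proj_\cH(\psi_0)=M\psi_0$, and the mirror bumps never meet $\psi_0$. Hence
\[
\ip{\psi_0}{z_T}=D\,o_T^{(-1)}+\sum_{0\le j<t_1}\tfrac12\sigma\gamma_j\xi_j\,o_T^{(j)},
\]
where, for $t>j$,
\[
o_t^{(j)}=\ip{\psi_0}{M^{t-j-1}\psi_{-m_j}}-\mu\sum_{j<\tau<t}\gamma_\tau\,o_\tau^{(j)}\ip{\psi_0}{M^{t-\tau}\psi_0}.
\]
By Lemma~\ref{lem:bump}, the first term vanishes for $t<T/2-2w$. So $o_t^{(j)}=0$ for $t<t_1$, and only step-sizes $\gamma_\tau\le\bar\gamma$ enter the sum.

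The binomial walk spends expected time $2$ at each nonnegative integer. Thus $\sum_{i=0}^T\ip{\psi_0}{M^i\psi_0}\le2\sum_{i\ge0}\Lambda(i)=2(w+1)\le4w$. The subtracted term is therefore at most $\frac14\max_\tau|o_\tau^{(j)}|$ in absolute value. It follows that $\max_\tau|o_\tau^{(j)}|\le4/3$ and $o_T^{(j)}\ge\frac23-\frac13$. Consequently,
\[
\E f(z_T)\ge\frac\mu{18}\Big(D^2+\frac{t_1\bar\gamma^2\sigma^2}4\Big)\ge\min\Big\{\frac{LD^2}{18},\ \frac{\sigma D\sqrt{t_1}}{288\,w}\Big\}\ge\min\Big\{\frac{LD^2}{18},\ \frac{\sigma D}{600}\Big\}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
Rescale so that $G=D=1$. Let $\varepsilon$ be the supremum of $f(z_T)$ over the instances in the statement. Put $s_r=\gamma_{T-r}$ for $1\le r\le T$, $s_r=0$ for $r>T$, and $S(k)=\sum_{r=1}^ks_r$. We show that a small $\varepsilon$ forces $S(k)$ to be small at every scale.

\textbf{Short scales.} Fix $r\le T$. Take $\cG=\cH=\R$, $y_0=0$, and $f(x)=\max\{-x,\lambda x\}$ with $\lambda=s_r/(2S(r))$. Use the subgradient $0$ before time $T-r$, then $-1$ once, and $\lambda$ afterwards. After that one step the iterates stay above $s_r/2$, so $\varepsilon\ge s_r^2/(4S(r))$. Hence $\sqrt{S(r)}-\sqrt{S(r-1)}\le2\sqrt\varepsilon$, and
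\begin{equation}\label{eq:base}
S(k)\le4\varepsilon k^2\qquad(k\ge1).
\end{equation}

\textbf{From scale $w$ to scale $w^2$.} Let $w>22$ and apply Lemma~\ref{lem:instance} with $W=S(8w)$. It gives $A\le4\max\{\varepsilon,\sqrt{\varepsilon S(8w)}\}$. The Cauchy--Schwarz inequality gives $S(w^2)-S(22w)\le2wA$. Therefore
\begin{equation}\label{eq:recursion}
S(w^2)\le S(22w)+8w\max\big\{\varepsilon,\sqrt{\varepsilon S(8w)}\big\}.
\end{equation}
We claim that $S(k)\le K\varepsilon k^{2/3}$ for all $k$, where $K=4\cdot30^4$. For $k\le30^3$ this follows from \eqref{eq:base}. For larger $k$ take $w=\lceil\sqrt k\rceil\le2\sqrt k$. Then $22w<k$, and \eqref{eq:recursion} with the induction hypothesis gives
\[
S(k)\le K\varepsilon k^{2/3}\big(44^{2/3}k^{-1/3}+16^{4/3}K^{-1/2}\big)\le K\varepsilon k^{2/3}.
\]

\textbf{The largest scale.} Apply Lemma~\ref{lem:instance} with $w=\lceil\sqrt T\rceil$, for which $A\ge1$. Either $\varepsilon\ge1/4$, or $1\le16\varepsilon S(8w)\lesssim\varepsilon^2T^{1/3}$. In both cases $\varepsilon\gtrsim T^{-1/6}$. \qed

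\section{Proof of Theorem~\ref{thm:dimension}}
Rescale so that $G=D=1$ and $\gamma=N^{-1/2}$.

\textbf{Upper bound.} Lemma~\ref{lem:global} gives $\norm{y_t-x_\star}\le9$ and $\sum_t|e_t|\lesssim\sqrt N$. Lemma~\ref{lem:two} and monotonicity of $\partial f$ give, for all $s$ and $t$,
\begin{equation}\label{eq:almost}
\norm{y_{t+1}-y_{s+1}}^2\le\norm{y_t-y_s}^2+4/N .
\end{equation}
Let $\delta=N^{-1/(2n+6)}$. A ball of radius $9$ is covered by at most $\delta^{-n}$ balls of radius $27\delta$. So one of them contains $y_t$ for at least $\delta^{n+2}N$ of the last $\lceil\delta^2N\rceil$ times $t\le T$.

Shift these times forward by a common amount, less than $\delta^2N$, so that the latest becomes $T$. By \eqref{eq:almost}, every shifted time $t$ has $\norm{y_t-y_T}\lesssim\delta$. Nonexpansiveness of the prox-operators gives $\norm{d_t-d_T}\lesssim\delta+\gamma\lesssim\delta$, so $|e_t-e_T|\lesssim\delta$ by \eqref{eq:philip}. Averaging over the shifted times yields
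\[
|e_T|\lesssim\delta+\frac{\sqrt N}{\delta^{n+2}N}=2\delta .
\]

\textbf{Lower bound: choice of angles.} Let $m=\lfloor n/2\rfloor\ge2$, and let $\delta\in(0,1/2]$ be a new parameter. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $[0,\delta/\sqrt T]$, and put
\[
\varrho(r)=\Big(\frac1m\sum_j|e^{\mathrm ir\theta_j}-1|^2\Big)^{1/2}.
\]
The function $\varphi\mapsto\exp(-|e^{\mathrm i\varphi}-1|^2/(9\delta^2))$ has integral $\mathcal{O}(\delta)$ over each period. Its mean over $[0,l\delta]$ is therefore $\mathcal{O}(1/l+\delta)$. By Markov's inequality and independence, there is an absolute $C\ge1$ such that
\[
\mathbb P\big(\varrho(l\sqrt T)<3\delta\big)\le(C/l)^m+(C\delta)^m\qquad(l\ge1).
\]
Take $\delta=T^{-1/(2m)}/(2C)$ and a fixed integer $K>2C^2+1$. These probabilities, summed over integers $K\le l\le\sqrt T$, total less than $\frac12+2^{-m}<1$. Since $\varrho$ is $(\delta/\sqrt T)$-Lipschitz, we can fix angles with $\varrho(r)\ge2\delta$ for all $r\in[K\sqrt T,T]$.

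\textbf{Lower bound: the instance.} Identify $\R^{2m}$ with $\mathbb C^m$, and add an unused coordinate if $n$ is odd. Let $\cG=\R^m$ and $\cH=\prod_je^{\mathrm i\theta_j}\R$. Then \eqref{eq:wave} holds with $M=\mathrm{diag}(e^{\mathrm i\theta_j}\cos\theta_j)$. Take $y_0=m^{-1/2}(e^{-\mathrm iT\theta_j})_j$ and $a=m^{-1/2}(1,\dots,1)\in\cG$. Because $\cos^t\theta_j\in[1-\delta^2/2,1]$ for $t\le T$,
\[
\big|\ip a{M^ty_0}-1+\tfrac12\varrho(T-t)^2\big|\le\delta^2/2 .
\]
So $\ip a{M^ty_0}\le\tau:=1-3\delta^2/2$ when $T-t\ge K\sqrt T$, whereas $\ip a{M^Ty_0}\ge\tau+\delta^2$.

Let $\lambda=\delta^2/2$ and
\[
f(z)=\frac1K\int_0^{(\ip az-\tau)_+}\min\{v,\lambda\}\,dv .
\]
This function is convex, nonnegative, $1$-smooth and $(\lambda/K)$-Lipschitz, and $f(0)=0$. By induction its gradient at $z_t$ vanishes while $T-t\ge K\sqrt T$. The remaining steps give $\norm{y_T-M^Ty_0}\le K\sqrt T\cdot\gamma\lambda/K\le\lambda$. Hence $\ip a{z_T}\ge\tau+\lambda$, and $f(z_T)\ge\lambda^2/(2K)\gtrsim T^{-2/m}$. \qed

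\end{document}
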